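\documentclass[runningheads,a4paper]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\mx}[1]{\|#1\|_{\max}}
\newcommand{\cmx}[1]{\|#1\|_{\widehat{\max}}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Clustering, Asymmetric LSH and the Max Norm\\ via Sine and Sinh}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the max-norm ball is a tight relaxation of asymmetric clustering, with Krivine's constant, in which one Gaussian integral replaces the power series and tensor powers of earlier proofs.

\medskip\noindent\textbf{Keywords:} Clustering, LSH, Max Norm, Grothendieck's Inequality
\end{abstract}

\section{Introduction}

A convex relaxation of a clustering problem is useful when it stays close to the convex hull of the true clusterings. Neyshabur, Makarychev and Srebro \cite[Theorem 2]{nms} showed that for asymmetric clustering the max-norm ball does so, up to small constant factors. The hard part of their theorem is a rounding statement that amounts to Grothendieck's inequality with Krivine's constant. They derive it from a lemma of Krivine \cite{krivine}, which they quote without proof.

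The simplest earlier proof of the rounding statement known to us is Krivine's own (see \cite{an,pisier,flz}). It expands the sine in a Taylor series, writes each monomial as an inner product of tensor powers, assembles these with signed weights in an infinite direct sum, and sums a second series to find the lengths of the resulting vectors. (Equivalently, one applies the Schur product theorem term by term.) A random hyperplane then rounds the vectors to signs. Later work lowers the constant slightly, by much longer arguments (e.g.\ \cite{bmmn,saha,peng}).

In this paper we keep Krivine's plan of embedding and then rounding, but replace the whole construction of the embedding by one observation. If $X,Y$ are centered jointly Gaussian variables, each of variance $\sinh^{-1}(1)$, then
\[
\text{the angle between $\sin X$ and $\sinh Y$ in $L^2$ is }\ \frac{\pi}{2}-\EE[XY].
\]
This takes three substitutions in one Gaussian formula. The embedding thus comes from Gaussian projections, which the rounding needs anyway, and it has a closed form.

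Section \ref{s:lsh} recalls asymmetric clustering and random hyperplanes. Section \ref{s:relax} states and proves the theorem for arbitrary sets of objects. This includes the factor $1/3$ and all the tightness claims, some of which \cite{nms} states without proof. The appendix proves the known numerical bound $K_G\geq1.67$, so no result on Grothendieck's inequality is assumed anywhere.

\section{Asymmetric Clustering and Hashing}
\label{s:lsh}

\subsection{Clusterings and Their Averages}

Let $S,T$ be nonempty sets, and let $\Gamma$ be an alphabet of size $k\geq2$, where $k=\infty$ stands for $\Gamma=\NN$. Maps $f:S\to\Gamma$ and $g:T\to\Gamma$ have the \emph{incidence function} $\kappa_{f,g}(x,y)=2\cdot1_{f(x)=g(y)}-1$. We write $C_k$ for the set of all averages $\EE[\kappa_{f,g}]$ over a random pair $(f,g)$. For finite $S,T$ this is the convex hull of the incidence matrices. For infinite sets we allow arbitrary distributions, as in the definition of asymmetric locality sensitive hashing (ALSH) in \cite{nms}.

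The sets $C_k$ are convex, and $C_2\subseteq C_k\subseteq C_\infty$. For $k=2$ we take $\Gamma=\{\pm1\}$, so that $\kappa_{f,g}(x,y)=f(x)g(y)$. In particular $C_2=-C_2$, and $C_2$ contains the constant functions $\pm1$.

\subsection{Random Hyperplanes}

A \emph{Gaussian projection} of a real Hilbert space $H$ is a centered jointly Gaussian family $(\gamma(w))_{w\in H}$ with $\EE[\gamma(w)\gamma(w')]=\inner{w,w'}$. In $\RR^d$ it is $\gamma(w)=\inner{z,w}$ for a standard Gaussian vector $z$. In general it exists by Kolmogorov's extension theorem.

Set $\sign0=1$. For nonzero $w,w'$ at angle $\varphi$ we have the classical identity \cite{grothendieck,charikar}
\begin{equation}\label{eq:hyp}
\EE[\sign\gamma(w)\,\sign\gamma(w')]=1-\frac{2\varphi}{\pi}.
\end{equation}
Indeed, we may compute in a plane containing $w$ and $w'$. There the direction of $z$ is uniform, and the signs differ on two arcs of length $\varphi$.

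\section{Cluster Ratios and the Max-Norm}
\label{s:relax}

\subsection{The Ratio Functions}

For $Z:S\times T\to\RR$, the \emph{cluster ratio} and its \emph{centralized} version are
\[
\rho_k(Z)=\inf\{r>0\mid Z\in rC_k\},\qquad
\hat\rho_k(Z)=\inf_{\theta\in\RR}\rho_k(Z-\theta),
\]
with $\inf\emptyset=\infty$. We drop the subscript when $k=\infty$. In the language of \cite{nms}, $\hat\rho_k(Z)$ is the infimum of those $\alpha$ for which $Z$ has an $\alpha$-ALSH over $k$ letters.

\subsection{Tightness of the Max-Norm Relaxation}

The \emph{max-norm} $\mx{Z}$ is the infimum of those $r$ for which $Z(x,y)=\inner{u_x,v_y}$ in some real Hilbert space, with all $\|u_x\|^2,\|v_y\|^2\leq r$. Its centralized version is $\cmx{Z}=\inf_\theta\mx{Z-\theta}$.

Grothendieck's constant $K_G$ is the least constant such that
\begin{equation}\label{eq:kg}
\sum_{x,y}A_{xy}\inner{u_x,v_y}\leq K_G\max_{f(x),g(y)\in\{\pm1\}}\sum_{x,y}A_{xy}f(x)g(y)
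\end{equation}
for all finite real matrices $A$ and unit vectors $u_x,v_y$. Krivine's constant is
\[
K_R=\frac{\pi}{2c}=1.782\ldots,\qquad\text{where }c=\sinh^{-1}(1)=0.881\ldots
\]

\begin{theorem}[\cite{nms}]\label{thm:main}
Let $K$ be the least constant such that $\rho_2(Z)\leq K\mx{Z}$ for all $S$, $T$ and $Z:S\times T\to\RR$. Then
\[
1.67\leq K_G\leq K\leq K_R\leq1.79,
\]
and for every $Z$ and every $k\geq2$,
\begin{gather}
\tfrac12\cmx{Z}\leq\tfrac12\hat\rho_2(Z)\leq\hat\rho(Z)\leq\hat\rho_k(Z)\leq\hat\rho_2(Z)\leq K\cmx{Z},\label{eq:cen}\\
\tfrac13\mx{Z}\leq\rho(Z)\leq\rho_k(Z)\leq\rho_2(Z)\leq K\mx{Z}.\label{eq:unc}
\end{gather}
No inequality in \eqref{eq:cen} or \eqref{eq:unc} can be improved by a constant factor.
\end{theorem}

\paragraph{Sources of the Argument}
Lemmas \ref{lem:alphabet} and \ref{lem:lower} condense the corresponding arguments of \cite{nms}, the first of which goes back to Charikar \cite{charikar}. The identity matrix used in Lemma \ref{lem:tight} is also suggested in \cite{nms}.

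Our contribution is Lemma \ref{lem:angle} and its use in place of Krivine's lemma. It has several relatives. Trigonometric and complex exponential functions of Gaussian projections serve as random features for kernels \cite{rr,hybrid}. Blei \cite{blei} uses Riesz products, a discrete analogue of these, to prove Grothendieck's inequality with a larger constant. Finally, the classical isometry between Gaussian $L^2$ and the sum of symmetric tensor powers \cite{janson} carries our vectors, once normalized, to Krivine's. So we reach the same configuration of vectors as he does, by a direct computation that uses none of this theory.

\subsection{Proofs}

\begin{lemma}\label{lem:alphabet}
For every $Z$ we have $\hat\rho_2(Z)\leq2\hat\rho(Z)$ and $\rho_2(Z)\leq3\rho(Z)$.
\end{lemma}
\begin{proof}
Suppose $Z-\theta=r\,\EE[\kappa_{f,g}]$. Independently of $(f,g)$, give each letter $a$ an independent uniform sign $\varepsilon_a$. Then
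\[
P(x,y):=\PP[f(x)=g(y)]=\EE[\varepsilon_{f(x)}\varepsilon_{g(y)}],
\]
so $P\in C_2$. The identity $Z-\theta+r=2rP$ gives the first bound. For $\theta=0$ it reads $Z=3r\bigl(\frac23P+\frac13(-1)\bigr)\in3rC_2$, which gives the second. \qed
\end{proof}

\begin{lemma}\label{lem:lower}
For every $Z$ we have $\mx{Z}\leq\rho_2(Z)$.
\end{lemma}
\begin{proof}
If $Z(x,y)=r\,\EE[f(x)g(y)]$ for random signs $f(x),g(y)$, take $u_x=\sqrt r f(x)$ and $v_y=\sqrt r g(y)$ in $L^2$. \qed
\end{proof}

\begin{lemma}\label{lem:angle}
Let $X,Y$ be centered jointly Gaussian variables, each of variance $c$, and let $t=\EE[XY]$. The angle between $\sin X$ and $\sinh Y$ in $L^2$ is $\pi/2-t$.
\end{lemma}
\begin{proof}
For complex $a,b$, the Gaussian moment generating function is $\EE[e^{aX+bY}]=e^{c(a^2+b^2)/2+abt}$. Taking odd parts in $a$ and in $b$ gives
\[
\EE[\sinh(aX)\sinh(bY)]=e^{c(a^2+b^2)/2}\sinh(abt).
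\]
Use this with $(a,b)=(i,1)$, then for the pair $(X,X)$ with $a=b=i$, and then for $(Y,Y)$ with $a=b=1$. Since $\sinh(is)=i\sin s$ and $\sinh c=1$, we get
\[
\EE[\sin X\sinh Y]=\sin t,\qquad \EE[\sin^2X]=e^{-c},\qquad \EE[\sinh^2Y]=e^{c}.
\]
The two norms multiply to $1$, so the cosine of the angle is $\sin t$. As $|t|\leq c<\pi/2$, the angle is $\pi/2-t$. \qed
\end{proof}

\begin{lemma}\label{lem:upper}
For every $Z$ we have $\rho_2(Z)\leq K_R\mx{Z}$. Moreover, $K_G\leq K$.
\end{lemma}
\begin{proof}
Let $r>\mx{Z}$, and write $cZ(x,y)/r=\inner{u_x,v_y}$ with all squared norms at most $c$. Make them exactly $c$ by adding one new coordinate for the $u_x$ and another for the $v_y$. This does not change $\inner{u_x,v_y}$.

Let $\gamma$ be a Gaussian projection of this space, and regard
\[
U_x=\sin\gamma(u_x),\qquad V_y=\sinh\gamma(v_y)
\]
as fixed vectors in $L^2$. By Lemma \ref{lem:angle}, the angle between them is $\pi/2-cZ(x,y)/r$. Take a Gaussian projection $\gamma'$ of this $L^2$ space, and set $f(x)=\sign\gamma'(U_x)$ and $g(y)=\sign\gamma'(V_y)$. By \eqref{eq:hyp},
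\[
\EE[f(x)g(y)]=\frac{2c}{\pi r}\,Z(x,y).
\]
Thus $Z\in K_R\,r\,C_2$, which proves the first claim.

For the second, let $Z(x,y)=\inner{u_x,v_y}$ with unit vectors as in \eqref{eq:kg}, so that $\rho_2(Z)\leq K$. By averaging, the left side of \eqref{eq:kg} is at most $\rho_2(Z)$ times the maximum on the right. \qed
\end{proof}

An inequality between uncentralized quantities implies its centralized version: apply it to $Z-\theta$ and take the infimum over $\theta$. Hence these lemmas and the inclusions $C_2\subseteq C_k\subseteq C_\infty$ give \eqref{eq:cen}, \eqref{eq:unc} and $K_G\leq K\leq K_R$. With the numerical bound in the appendix, the next lemma completes Theorem \ref{thm:main}.

\begin{lemma}\label{lem:tight}
Every inequality in \eqref{eq:cen} and \eqref{eq:unc} is tight.
\end{lemma}
\begin{proof}
\emph{The lower bounds.} Let $S=T=\NN$ and $Z(x,y)=2\cdot1_{x=y}-1$. This is an incidence function, so $\hat\rho(Z)\leq\rho(Z)\leq1$. Suppose $Z(x,y)-\theta=\inner{u_x,v_y}$ with squared norms at most $r$. For an orthogonal $n\times n$ matrix $Q$, Cauchy--Schwarz gives
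\[
r\geq\frac1n\sum_{x,y=1}^nQ_{xy}\inner{u_x,v_y}.
\]
The choice $Q=I$ gives $r\geq1-\theta$. The reflection $Q=I-\frac2n\mathbf{1}\mathbf{1}^\top$ gives $r\geq3+\theta-4/n$. Letting $n\to\infty$, we find $r\geq2$ for every $\theta$, and $r\geq3$ for $\theta=0$. So the first two inequalities in \eqref{eq:cen} and the first in \eqref{eq:unc} are equalities.

\emph{The comparisons between alphabets.} The $1\times2$ matrix $Z=(1,-1)$ lies in $C_2$, and every shift of it has an entry of absolute value at least $1$. So all its ratios, centralized or not, equal $1$.

\emph{The upper bounds.} The constant $K$ is optimal in \eqref{eq:unc} by definition. Given $Z$, let $Z'=(Z,-Z)$, defined on $S$ and two copies of $T$. Then $\cmx{Z'}\leq\mx{Z'}=\mx{Z}$. If $Z'-\theta\in rC_2$, then $Z-\theta$ and $-Z-\theta$ lie in $rC_2$, and so does half their difference, which is $Z$. Hence $\rho_2(Z)\leq\hat\rho_2(Z')$, and any constant valid at the end of \eqref{eq:cen} is also valid at the end of \eqref{eq:unc}. \qed
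\end{proof}

\paragraph{An Explicit Hash}
The closed form also gives a direct way to sample the hash approximately. Draw $z_1,\dots,z_N$ independently from $\mathcal N(0,cI_d)$, and for unit vectors $u,v\in\RR^d$ put
\[
f_N(u)=\sign\sum_{j=1}^N\sin\inner{z_j,u},\qquad
g_N(v)=\sign\sum_{j=1}^N\sinh\inner{z_j,v}.
\]
The summands are centered, with finite positive variance. So the bivariate central limit theorem, Lemma \ref{lem:angle} and \eqref{eq:hyp} give $\EE[f_N(u)g_N(v)]\to\inner{u,v}/K_R$. Many independent projections are used in a similar way, one degree at a time, in \cite{hjm}.

\begin{thebibliography}{99}

\bibitem{an} N. Alon and A. Naor. Approximating the cut-norm via Grothendieck's inequality. \emph{SIAM J. Comput.}, 35:787--803, 2006.

\bibitem{blei} R. Blei. The Grothendieck inequality revisited. \emph{Mem. Amer. Math. Soc.}, 232, 2014.

\bibitem{bmmn} M. Braverman, K. Makarychev, Y. Makarychev and A. Naor. The Grothendieck constant is strictly smaller than Krivine's bound. \emph{Forum Math. Pi}, 1:e4, 2013.

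\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. In \emph{STOC}, 2002.

\bibitem{hybrid} K. Choromanski et al. Hybrid random features. arXiv:2110.04367, 2021.

\bibitem{davie} A. M. Davie. Lower bound for $K_G$. Unpublished notes, 1984.

\bibitem{flz} S. Friedland, L.-H. Lim and J. Zhang. An elementary and unified proof of Grothendieck's inequality. \emph{Enseign. Math.}, 64:327--351, 2018.

\bibitem{grothendieck} A. Grothendieck. R\'esum\'e de la th\'eorie m\'etrique des produits tensoriels topologiques. \emph{Bol. Soc. Mat. S\~ao Paulo}, 8:1--79, 1953.

\bibitem{hjm} S. Heilman, C. Jones and G. Malavolta. Primal/dual method for the Grothendieck constant. arXiv:2610.10477, 2026.

\bibitem{janson} S. Janson. \emph{Gaussian Hilbert Spaces}. Cambridge University Press, 1997.

\bibitem{jm} C. Jones and G. Malavolta. The Grothendieck constant is strictly larger than Davie--Reeds' bound. arXiv:2603.30039, 2026.

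\bibitem{krivine} J.-L. Krivine. Sur la constante de Grothendieck. \emph{C. R. Acad. Sci. Paris S\'er. A-B}, 284:A445--A446, 1977.

\bibitem{nms} B. Neyshabur, Y. Makarychev and N. Srebro. Clustering, Hamming embedding, generalized LSH and the max norm. arXiv:1405.3167, 2014.

\bibitem{peng} B. Peng. Certified Fourier rounding for the real Grothendieck inequality. arXiv:2610.24417, 2026.

\bibitem{pisier} G. Pisier. Grothendieck's theorem, past and present. \emph{Bull. Amer. Math. Soc.}, 49:237--323, 2012.

\bibitem{rr} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.

\bibitem{reeds} J. A. Reeds. A new lower bound on the real Grothendieck constant. Unpublished manuscript, 1991.

\bibitem{saha} R. Saha, A. Li, A. Xue, S. Chaudhuri, A. Klivans, P. K. Kothari and R. Meka. New lower and upper bounds for the Grothendieck constant. arXiv:2608.11158, 2026.

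\end{thebibliography}

\appendix

\section{The Numerical Lower Bound}

The bound $K_G\geq1.67$, which \cite{nms} takes as known, is due to Davie \cite{davie} and Reeds \cite{reeds}. For completeness we give their argument (see \cite{jm} for an account), with the final optimization replaced by an estimate that can be checked by hand.

\begin{lemma}
$K_G\geq1.67$.
\end{lemma}
\begin{proof}
Let $z$ be a standard Gaussian vector in $\RR^d$. For bounded measurable $f,g:\RR^d\to\RR$ define
\[
B(f,g)=\bigl\langle\EE[zf(z)],\EE[zg(z)]\bigr\rangle-\tfrac15\EE[f(z)g(z)].
\]
Suppose $f,g$ take values in $\{\pm1\}$. Put $q=\PP[f\neq g]$ and $m=\|\EE[z(f+g)/2]\|$. Since $\inner{a,b}\leq\|(a+b)/2\|^2$, we have $B(f,g)\leq m^2-(1-2q)/5$.

For a suitable unit vector $e$, the standard normal variable $\xi=\inner{e,z}$ satisfies $m=\EE[\xi(f+g)/2]$. The variable $|\xi|$ has mean $s=\sqrt{2/\pi}$ and density at most $s$. Therefore
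\[
m\leq s-\EE\bigl[|\xi|1_{f\neq g}\bigr]\leq s-\int_0^{q/s}(q-st)\,dt=s-\frac{q^2}{2s}.
\]
Writing $\delta=|q-1/5|$ and using $1/(4s^2)=\pi/8<0.4$, we obtain
\[
B(f,g)\leq\frac2\pi-0.16-\delta^2+0.4\,q^4.
\]
Now $q^2\leq1.2\,\delta+0.04$ and $(a+b)^2\leq1.5a^2+3b^2$, so $0.4\,q^4\leq\delta^2+0.002$. Hence $B(f,g)\leq2/\pi-0.158<0.479$.

On the other hand, the coordinates $F_j$ of the unit vector $F(z)=z/\|z\|$ satisfy $\EE[zF_j(z)]=(\EE\|z\|/d)\,e_j$ by symmetry. Thus
\[
\sum_{j=1}^dB(F_j,F_j)=\frac{(\EE\|z\|)^2}{d}-\frac15\longrightarrow0.8\qquad(d\to\infty).
\]
Approximate $F$ uniformly by a measurable map whose values are finitely many unit vectors. On functions that are constant on the level sets of this map, $B$ is given by a finite matrix. Applying \eqref{eq:kg} to this matrix and passing to the limit gives $K_G\geq0.8/0.479>1.67$. \qed
\end{proof}

\end{document}
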